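# Debiasing the $K$-Norm Mechanism in Postprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator publishes a noisy statistic $\tilde q=q+Z$, and an analyst wants an unbiased estimate of $f(q)$. For a scalar $q$ and Laplace noise, Calmon, Du, Dwork, Finley and Franguridi (2025) obtained a unique such estimator from two derivatives of $f$. We treat the vector form of the Laplace mechanism, the $K$-norm mechanism, whose noise density is proportional to $e^{-\|x\|}$. Its coordinates can be dependent and its Fourier transform can vanish, which blocks both coordinatewise debiasing and deconvolution.

For every norm in the plane, and every norm with a subanalytic unit ball in any dimension, we give a necessary and sufficient condition for $f$ to have an unbiased estimator with a prescribed bound on its growth rate. We also give a formula for the estimator and an exact criterion for uniqueness. Finitely many derivatives always suffice, and for small noise the removal of bias leaves the leading term of the variance unchanged.

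Some hypothesis on the norm is necessary. In every dimension $d\ge3$ we construct a smooth norm, arbitrarily close to the Euclidean one, under which a $C^\infty$ function of compact support has no unbiased estimator.

## 1 Introduction

Many differentially private (DP) releases are made by adding zero-mean noise to a statistic $q$. The released value $\tilde q$ is unbiased for $q$, but users often want a ratio, a regression coefficient, or some other nonlinear function $f(q)$. The plug-in estimate $f(\tilde q)$ is then biased, and this error does not shrink when many estimates are averaged. Correcting it in postprocessing costs no privacy.

Calmon et al. [5, Theorem 10] showed that under scalar Laplace noise of scale $b$, the estimator $f(\tilde q)-b^2f''(\tilde q)$ is unbiased for twice-differentiable tempered $f$, and that unbiased estimators are unique. This extended work on polynomials [17]. They named multivariate queries and other noise distributions as directions for further research.

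Two later papers take up these directions. Hillebrand, Imola, Pagh and Sejer [16] debias functions of several integer statistics with independent discrete Laplace noise. Du, Finley and Franguridi [10] debias one argument at a time, allowing the law of each noise coordinate to depend on earlier releases. They also treat staircase, Tulap and discrete Gaussian noise, and they trace the Laplace formula, for a wider class of functions, to earlier statistical work.

Both papers need the law of each noise coordinate, given the preceding ones, to be known to the analyst. This fails for the standard vector generalization of the Laplace mechanism, the $K$-norm mechanism of Hardt and Talwar [14]. That mechanism fits the shape of the noise to the query through the choice of a norm [1]. The $\ell_1$ norm gives independent Laplace coordinates, while other choices, such as the $\ell_\infty$ norm [23], can be much more accurate.

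A multivariate version of the deconvolution method of [5] does not work directly either. It would divide by the Fourier transform of the noise, which has zeros already for $\ell_\infty$ in three dimensions. We instead write each frequency as an average of nearby complex frequencies that avoid the zeros. This device comes from Hörmander's construction of fundamental solutions [18, Section 7.3], and our function spaces are modeled on his [18, Chapter 10]. The role of local maxima of the transform in convolution equations goes back to Ehrenpreis [11], and complex frequencies are used for density deconvolution in [2].

The main difficulty is to show that the transform cannot be too small on a whole ball of complex frequencies. When the unit ball of the norm is a polytope, the transform is rational and we are close to Hörmander's setting. For other norms we use convexity in the plane, and o-minimality in higher dimensions. Deriving doubling inequalities from a bound on the number of preimages is a known technique [3, 22]. For general smooth norms the required lower bound turns out to be false.

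Our contributions are as follows.

1. For all planar norms and all subanalytic norms, we characterize the functions that can be debiased, construct the estimators, and determine when they are unique (Section 3).
2. We debias every sufficiently smooth function on a compact domain, with the same leading variance as the plug-in estimator (Section 4).
3. We show that debiasing can fail for $C^\infty$ functions and $C^\infty$ norms in every dimension $d\ge3$ (Section 5).
4. We show that one weak derivative is necessary and sufficient under staircase noise. The result of [10] for general staircases requires $f$ to be entire (Section 6).

## 2 $K$-Norm Mechanisms, Unbiasedness, and Valency

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $K$, and let $|\cdot|$ be the Euclidean norm. For $\zeta\in\mathbb C^d$ write $\zeta\cdot x=\sum_j\zeta_jx_j$ and $\|\zeta\|_*=\max_{u\in K}|\zeta\cdot u|$. This is a complex norm extending the dual norm. Our Fourier transform is $\hat F(\xi)=\int e^{-i\xi\cdot x}F(x)\,dx$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to constant factors.

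**Definition 1** ([14]). The *$K$-norm mechanism* with scale $b$ releases $\tilde q=q+bZ$, where $Z$ has density
$$r(x)=\frac{e^{-\|x\|}}{d!\operatorname{vol}K}.$$

If $q$ changes by at most $\Delta$ in norm between neighboring databases, the choice $b=\Delta/\epsilon$ gives $\epsilon$-DP. We absorb $b$ into $K$ unless it is shown. An estimator $g$ is *unbiased for $f$ on $\Theta$* if $g(\tilde q)$ is integrable with mean $f(q)$ for every $q\in\Theta$. The default is $\Theta=\mathbb R^d$.

The noise can be written as $Z=\Gamma U$, with $\Gamma\sim\mathrm{Gamma}(d+1,1)$ and an independent $U$ uniform on $K$. Its moment generating function is therefore
$$M(\zeta)=\mathbb E\,e^{\zeta\cdot Z}=\mathbb E\,(1-\zeta\cdot U)^{-d-1},\qquad \|\operatorname{Re}\zeta\|_*<1.\tag{1}$$

**Definition 2.** The norm is *tame* if $d\le2$ or $K$ is subanalytic.

Subanalytic bodies include those with real-analytic boundary and all semialgebraic ones. Examples are polytopes, $\ell_p$ balls with rational $p$, and the spectral and nuclear norm balls.

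We will use two published results. In the first, "subanalytic" means globally subanalytic, which is no extra restriction for compact sets.

**Theorem 3** ([7]; [6, Theorem 1.3]; [9]). Let $h$ be a subanalytic function on $X\times\mathbb R^d$, with $h(x,\cdot)$ integrable for each $x\in X$. Then $x\mapsto\int h(x,u)\,du$ is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. It is thus definable in the structure $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal, so the sets in any definable family have a uniformly bounded number of connected components.

A holomorphic function is *$p$-valent* if it takes each value at most $p$ times, counted with multiplicity.

**Theorem 4** (Cartwright; see [15, Chapter 2]). There is a constant $A_p\ge1$ such that every $p$-valent function $h(\omega)=\sum_j a_j\omega^j$ on the unit disc satisfies $|h(\omega)|\le A_p(1-|\omega|)^{-2p}\max_{0\le j\le p}|a_j|$.

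Combining this with Cauchy's estimates, if $h$ is $p$-valent or constant, then for $0<\lambda<1$,
$$|h(\omega)|\le A_p\,\lambda^{-p}(1-|\omega|)^{-2p}\max_{|\omega'|\le\lambda}|h(\omega')|.\tag{2}$$

## 3 Unbiased Estimation with $K$-Norm Noise

Deconvolution suggests that estimating the frequency $\xi$ costs a factor $1/|M(i\xi)|$. The true cost is governed by the largest value of $|M|$ nearby.

**Definition 5.** Let
$$S(\zeta,\delta)=\max_{\|v\|_*\le\delta}|M(\zeta+v)|,\qquad w(\xi)=S(i\xi,1/2),$$
where $v$ ranges over $\mathbb C^d$. The space $\mathcal B$ consists of the $F\in L^2(\mathbb R^d)$ with $\|F\|_{\mathcal B}=\|\hat F/w\|_2<\infty$.

Members of $\mathcal B$ have continuous versions (Lemma 18), which we always use. Let $\varphi_a$ be the standard Gaussian density centered at $a\in\mathbb R^d$.

**Definition 6.** Let $0<\theta\le1$.

- The class $\mathcal G_\theta$ consists of the real functions $g$ with $e^{-\tau\|x\|}g\in L^2$ for some $\tau\in[0,\theta)$.
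- The class $\mathcal F_\theta$ consists of the real continuous functions $f$ such that, for some $C$ and $\tau\in[0,\theta)$, we have $\varphi_af\in\mathcal B$ and $\|\varphi_af\|_{\mathcal B}\le Ce^{\tau\|a\|}$ for all $a$.

Estimators in $\mathcal G_1$ are integrable at every $q$, and those in $\mathcal G_{1/2}$ have finite variance at every $q$. Conversely, an estimator with finite variance at even one $q$ lies in $\mathcal G_\theta$ for every $\theta>1/2$.

**Theorem 7.** Let the norm be tame, let $\tilde q=q+Z$, and let $0<\theta\le1$.

1. A function $f:\mathbb R^d\to\mathbb R$ has an unbiased estimator in $\mathcal G_\theta$ if and only if $f\in\mathcal F_\theta$. In that case Equation (8) gives one.
2. There is an integer $s$, depending only on $K$, such that $\mathcal F_\theta$ contains every continuous $f$ whose weak derivatives of orders $0,\dots,s$ lie in $\mathcal G_\theta$. One may take $s=2d$ if $d\le2$, the number of vertices if $K$ is a polytope, and $s=2d+1$ for the $\ell_\infty$ norm.
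3. Unbiased estimators in $\mathcal G_\theta$ are unique up to null sets if and only if $M$ has no zero with $\|\operatorname{Re}\zeta\|_*<\theta$. This holds for every norm when $d\le2$. It fails for every $\theta$ for the $\ell_\infty$ norm when $d\ge3$.

*Proof.* See Appendix A. ∎

In particular, every $C^s$ function whose derivatives grow at most polynomially has an unbiased estimator of finite variance.

**Example 8.**

1. *Scalar Laplace noise.* For $K=[-b,b]$ we have $M(\zeta)=(1-b^2\zeta^2)^{-1}$, so $\mathcal B$ is the Sobolev space $H^2$. Thus $f\in\mathcal F_\theta$ exactly when $f,f',f''\in\mathcal G_\theta$. Since $r$ is a fundamental solution of $1-b^2\partial^2$, the unique estimator is $f-b^2f''$. This recovers every finite-variance case of the theorem of [5], together with its converse.
2. *Independent Laplace noise.* For the $\ell_1$ norm the estimator is $\prod_j(1-\partial_j^2)f$. Functions of $q_1+\dots+q_d$ show that $s=2d$ cannot be lowered here.
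3. *The Euclidean norm.* Here $M(\zeta)=(1-\zeta\cdot\zeta)^{-(d+1)/2}$, so $\mathcal B=H^{d+1}$ and estimators are unique.
4. *Polytopes.* We have $M(\zeta)=P(\zeta)/\prod_u(1-u\cdot\zeta)$, where $u$ runs over the vertices and $P$ is a polynomial. Appendix A.4 shows that
$$w(\xi)\asymp\frac{\sum_\alpha|\partial^\alpha P(i\xi)|}{\prod_u(1+|u\cdot\xi|)}.\tag{3}$$

**Remark 9.** A growth condition on derivatives is needed even for scalar Laplace noise, where [5] leaves it implicit. The mean of any integrable estimator has derivative $O(e^{|q|/b})$. Hence the bounded smooth function $\sin(e^{q^2})$ cannot be debiased.

### 3.1 Construction of the Estimator

Call $(\zeta,\delta)$ *admissible* if $\delta>0$ and $\|\operatorname{Re}\zeta\|_*+4\delta\le1$. Tameness enters through two estimates, proved in Appendix A.1.

**Proposition 10.** For a tame norm there are constants $C_0\ge2$ and $c>0$, and an integer $s$, such that
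$$S(\zeta,2\delta)\le C_0\,S(\zeta,\delta)\quad\text{for all admissible }(\zeta,\delta),\tag{4}$$
$$w(\xi)\ge c\,(1+|\xi|)^{-s}\quad\text{for all }\xi\in\mathbb R^d.\tag{5}$$

Let $V$ be uniform on $\{v\in\mathbb C^d:\|v\|_*\le1\}$. For admissible $(\zeta,\delta)$, put
$$m(\zeta,v)=\min_{\omega\in\mathbb C,\,|\omega|=1}|M(\zeta+\delta\omega v)|,\qquad W(\zeta)=\mathbb E\,m(\zeta,V),$$
$$k_\zeta(x)=\frac1{W(\zeta)}\,\mathbb E\left[\frac{m(\zeta,V)}{M(\zeta+\delta V)}\,e^{(\zeta+\delta V)\cdot x}\right],\tag{6}$$
with $0/0=0$. Circles that pass near a zero of $M$ receive little weight, and the ratio $m/M$ has modulus at most one. We will show that $W>0$ and that $k_\zeta$ is unbiased for $e^{\zeta\cdot q}$. For real $\eta$ and $F\in\mathcal B$, the superposition
$$\mathcal U_\eta F(x)=(2\pi)^{-d}\int\hat F(\xi)\,k_{\eta+i\xi}(x)\,d\xi\tag{7}$$
is then unbiased for $e^{\eta\cdot q}F(q)$. When $f\in\mathcal B$, we can simply use $\operatorname{Re}\mathcal U_0f$.

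A growing $f$ is first split by direction. Given $\tau<\theta$, fix $\tau<\tau_1<\tau_2<\theta$ and put $\delta=(\theta-\tau_2)/4$. Let $\eta_1,\dots,\eta_L$ be a $(\tau_2-\tau_1)$-net of the real ball $\{\|\eta\|_*\le\tau_2\}$. Then $\mathbb R^d$ has a Borel partition $E_1,\dots,E_L$ with $\eta_\ell\cdot x\ge\tau_1\|x\|$ on $E_\ell$. The functions $\chi_\ell=\int_{E_\ell}\varphi_a\,da$ sum to one, and our estimator is
$$g=\operatorname{Re}\sum_{\ell=1}^L\mathcal U_{\eta_\ell}\big[e^{-\eta_\ell\cdot x}\chi_\ell f\big].\tag{8}$$

## 4 Extension to Functions on Restricted Domains

Functions such as ratios are singular somewhere. As in [5], we handle them by requiring unbiasedness only on a set known to contain $q$. The proofs for this section are in Appendix B.

**Corollary 11.** Let the norm be tame and let $\Theta$ be nonempty and compact. Every $f$ that is $C^s$ near $\Theta$ has a finite-variance estimator that is unbiased on $\Theta$. If $K$ is a polytope, then $f:\Theta\to\mathbb R$ has such an estimator if and only if it is the restriction of a member of $\mathcal B$.

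The Laplace correction $-b^2f''$ has order $b^2$. The same order can be achieved in general, despite the zeros of $M$. Let $\Sigma=\operatorname{Cov}Z=(d+1)(d+2)\operatorname{Cov}U$.

**Theorem 12.** For each tame norm there are an integer $s'$ and a number $\kappa>0$ with the following property. Let $\Theta$ be compact, and let $F\in C_c^{s'}(\mathbb R^d)$ agree with $f$ near $\Theta$. For $0<b\le\kappa$ there is an estimator $g_b(q+bZ)$, unbiased for $f$ on $\Theta$, such that
$$|g_b(x)-F(x)|\le Cb^2e^{\|x\|},\qquad \operatorname{Var}g_b(q+bZ)=b^2\,\nabla f(q)^{\mathsf T}\Sigma\,\nabla f(q)+O(b^3).$$
The constants are independent of $b$, $x$ and $q\in\Theta$.

**Example 13.**

1. *Functions of several totals.* Let $q$ consist of $d$ sums of attributes in $[0,1]$, each divided by a public constant $n$. The $\ell_\infty$ mechanism uses $b=1/(n\epsilon)$, and Theorem 12 gives the leading variance $(d+1)(d+2)|\nabla f|^2/(3n^2\epsilon^2)$. Coordinatewise debiasing of the Laplace mechanism gives $2d^2|\nabla f|^2/(n^2\epsilon^2)$. The gain is a factor of $2$ for $d=2$, and it increases to $6$ with $d$. The accuracy advantage of $K$-norm noise therefore survives exact debiasing.
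2. *Regression.* For records $(x,y)\in[-1,1]^2$, let $q=\sum(1,x,y,x^2,xy)$. The best choice of $K$ is the convex hull of the vectors $\pm(1,x,y,x^2,xy)$ [1], which is semialgebraic. The least squares slope $(q_1q_5-q_2q_3)/(q_1q_4-q_2^2)$ can thus be debiased on any compact set where its denominator is positive.

## 5 A Smooth Norm for which Debiasing Fails

Theorem 7 covers all norms in the plane, and all real-analytic norms in higher dimensions. The next result shows that it extends neither to all norms in dimension three nor to all $C^\infty$ norms.

**Theorem 14.** Let $d\ge3$ and $\delta>0$. There is a norm on $\mathbb R^d$ that is $C^\infty$ away from the origin, satisfies $(1-\delta)|x|\le\|x\|\le(1+\delta)|x|$, and has the following properties.

1. If $q\mapsto F(q_1)$ has an estimator that is unbiased on a neighborhood of the origin, then $F$ is $C^\infty$ near $0$.
2. Some $f\in C_c^\infty(\mathbb R^d)$ has no estimator that is unbiased on any neighborhood of the origin.

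*Proof.* See Appendix C. ∎

For instance, no odd power of $|q_1|$ can be debiased. The theorem assumes only that the estimator is integrable. It also excludes randomized estimators, since their internal randomness can be averaged out.

## 6 Application to Staircase Noise

Appendices A.2 and A.3 use only that $r$ is even, that $r(x)\asymp e^{-\|x\|}$, and that (4) and (5) hold. They therefore apply to other noise distributions.

Let $\rho=e^{-\epsilon}$ and $\gamma\in[0,1]$. The staircase density [13] is proportional to $\rho^j$ for $|x|\in[j,j+\gamma)$ and to $\rho^{j+1}$ for $|x|\in[j+\gamma,j+1)$, where $j=0,1,\dots$. For general $\gamma$, Theorem 2 of [10] debiases functions satisfying $|f^{(k)}(x)|\le C\tau^ke^{\tau|x|}$ for all $k$, with $\tau$ small enough. That paper reaches $C^1$ functions in the case $\gamma=1/2$.

**Theorem 15.** Define $\mathcal G_\theta$ using the norm $\|x\|=\epsilon|x|$. Under staircase noise with any $\gamma$, a function $f$ has an unbiased estimator in $\mathcal G_\theta$ if and only if it is locally absolutely continuous and $f,f'\in\mathcal G_\theta$.

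*Proof.* Summing a geometric series, as in [10], gives
$$M(z)=\frac{P(z)}{zQ(z)},\qquad P(z)=c\,[\sinh\gamma z+\rho\sinh(1-\gamma)z],\qquad Q(z)=(1-\rho e^z)(1-\rho e^{-z}).$$
For $y\in\mathbb C$, the nonzero functions $P-yzQ$ all lie in one finite-dimensional, translation-invariant space of entire functions. By compactness of its unit sphere and Hurwitz's theorem, nonzero members of this space have a bounded number of zeros in any disc of radius $\epsilon$. So there is a $p$ such that $M$ is $p$-valent on every disc in the strip $|\operatorname{Re}z|<\epsilon$. Then (2) with $\lambda=1/4$ gives (4).

Imaginary translations preserve the moduli of the coefficients of the exponential sum $P$. Equivalence of norms in finite dimensions then gives $\max_{|z|\le\epsilon/2}|P(i\xi+z)|\asymp1$. Also $|Q|\asymp1$ on these discs. Thus $w(\xi)\asymp(1+|\xi|)^{-1}$, so (5) holds and $\mathcal B=H^1$. The class $\mathcal F_\theta$ is then the one in the statement, and Appendix A.3 applies. ∎

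## 7 Conclusions and Future Work

We have characterized unbiased estimation under $K$-norm noise for tame norms, and shown that even smooth functions may be impossible to debias for other norms.

Several questions remain. Our estimator is an integral, and we give no bound on the cost of evaluating it. For general subanalytic bodies our proof yields no explicit value of $s$, and we do not claim that $2d+1$ is optimal for the cube. When $M$ has zeros there are many unbiased estimators, and it would be useful to know how to choose among them at a fixed noise level.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 10

Fix $\kappa\in(0,1/4]$ such that $|M(\zeta)|\ge1/2$ whenever $\|\zeta\|_*\le2\kappa$. The function $w$ is continuous, and it is positive because $M$ cannot vanish on an open set. It is therefore enough to prove (5) for $\|\xi\|_*\ge1$.

**Subanalytic bodies.** This case includes $d=1$. The last expression in (1) extends $M$ holomorphically to the open subanalytic set
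$$\Omega=\{\zeta\in\mathbb C^d:\zeta\cdot u\ne1\text{ for all }u\in K\}.$$
By Theorem 3, the real and imaginary parts of $M$ are definable on $\Omega$. Hence there is a $p$ such that, for all $\zeta,v\in\mathbb C^d$ and $y\in\mathbb C$, the set
$$\{z\in\mathbb C:\zeta+zv\in\Omega,\ M(\zeta+zv)=y\}$$
has at most $p$ components.

On a domain where $z\mapsto M(\zeta+zv)$ is defined and nonconstant, the solutions are isolated, so there are at most $p$ of them. The bound also holds with multiplicity, since perturbing $y$ splits multiple solutions into simple ones. On each such domain the function is thus $p$-valent.

For admissible $(\zeta,\delta)$ and $\|v\|_*=1$, apply (2) to $h(\omega)=M(\zeta+4\delta\omega v)$ with $\lambda=1/4$ and $|\omega|\le1/2$. This proves (4) with $C_0=16^pA_p$.

For (5), let $t=\|\xi\|_*\ge1$ and $v=\xi/t$. If $\operatorname{Re}z>0$, then $izv\cdot u$ is zero or nonreal for every $u\in K$, so $izv\in\Omega$. We may therefore apply (2) to
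$$h(\omega)=M(iz(\omega)v),\qquad z(\omega)=t\,\frac{1+\omega}{1-\omega}.$$
If $|\omega|\le1/(5t)$, then $|z(\omega)-t|\le1/2$, so $|h(\omega)|\le w(\xi)$. At the point where $z(\omega)=\kappa$, we have $|h(\omega)|\ge1/2$ and $1-|\omega|=2\kappa/(t+\kappa)\ge\kappa/t$. Hence
$$\tfrac12\le A_p(5t)^p(t/\kappa)^{2p}\,w(\xi),$$
which is (5) with $s=3p$.

**Planar bodies.** We show that $M$ has no zeros and has bounded argument. The absence of zeros has precedents: $M$ is a Laplace transform of the cone over $K$, and zeros of such transforms were studied by Rothaus [21]. For polygons it corresponds to the hyperbolicity of the adjoint curve [19].

Let $\zeta=\eta+i\xi$ with $\|\eta\|_*<1$. The tilted density $e^{\eta\cdot x}r(x)/M(\eta)$ is that of $\Gamma U_\eta$, where $U_\eta$ is uniform on the convex body $\{x:\|x\|-\eta\cdot x\le1\}$. Let $[\alpha,\beta]$ be the range of $\xi\cdot U_\eta$. Its endpoints depend continuously on $\zeta$.

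For $\xi\ne0$, the density of $\xi\cdot U_\eta$ is proportional to a chord length, so it is concave on $[\alpha,\beta]$. A concave function is its affine interpolant plus a positive superposition of tent functions. This density is therefore a mixture of triangular densities on $[\alpha,\beta]$, whose mode $y$ has some law $\nu$ on $[\alpha,\beta]$.

The triangular law with mode $y$ is that of $\alpha D_1+yD_2+\beta D_3$, with $(D_1,D_2,D_3)$ uniform on the simplex. Since $\Gamma\sim\mathrm{Gamma}(3,1)$, the variables $\Gamma D_j$ are independent standard exponentials. Consequently
$$M(\zeta)=M(\eta)\cdot\frac1{1-i\alpha}\cdot\frac1{1-i\beta}\cdot\int\frac{\nu(dy)}{1-iy}.\tag{9}$$
This also holds for $\xi=0$, with $\alpha=\beta=0$.

Each of the last three factors has positive real part. Each is continuous in $\zeta$, the third because it is determined by the other terms of (9). So $M$ has no zeros and has a continuous argument in $(-3\pi/2,3\pi/2)$. It thus has a holomorphic cube root with positive real part.

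By the Schwarz lemma, a holomorphic $h$ with positive real part on the unit disc satisfies $|h(\omega)|\le3|h(0)|$ for $|\omega|\le1/2$. Applying this to the cube root of $M(\zeta+4\delta\omega v)$ gives (4) with $C_0=27$.

Finally, take $\eta=0$. Then $\beta=-\alpha=\|\xi\|_*$ and $M(i\xi)$ is real, so (9) gives
$$M(i\xi)=\frac1{1+\beta^2}\int\frac{\nu(dy)}{1+y^2}\ge(1+\|\xi\|_*^2)^{-2}.$$
This is (5) with $s=4$. ∎

### A.2 Properties of the Estimator

**Lemma 16.** Let $N=\lceil\log_2C_0\rceil$.

1. For $0<\delta\le1/4$, we have $\delta^Nw(\xi)\le S(i\xi,\delta)\le w(\xi)$.
2. For fixed $\delta$, we have $S(\eta+i\xi,\delta)\asymp w(\xi)$, uniformly in $\xi$ and in real $\eta$ with $(\eta,\delta)$ admissible.
3. For all $\xi,\xi'$, we have $w(\xi-\xi')\le Ce^{C|\xi'|}w(\xi)$.

*Proof.* Iterating (4) gives $w(\xi)\le C_0^jS(i\xi,2^{-j-1})$. The least $j$ with $2^{-j-1}\le\delta$ yields item 1.

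If $(\zeta_2,\delta)$ is admissible and $\|\zeta_1-\zeta_2\|_*\le\delta$, then
$$S(\zeta_1,\delta)\le S(\zeta_2,2\delta)\le C_0S(\zeta_2,\delta).$$
Chaining this in both directions along the segment from $i\xi$ to $\eta+i\xi$ gives item 2. Chaining from $i\xi$ to $i(\xi-\xi')$ with $\delta=1/4$ gives item 3. ∎

**Lemma 17.** There is a $c_0>0$ such that, for all admissible $(\zeta,\delta)$:

1. $W(\zeta)\ge c_0S(\zeta,\delta)$.
2. $|k_\zeta(x)|\le e^{\operatorname{Re}\zeta\cdot x+\delta\|x\|}/W(\zeta)$, and $\mathbb E\,k_\zeta(q+Z)=e^{\zeta\cdot q}$.
3. If $M$ has no zero in the closed ball of radius $\delta$ about $\zeta$, then $k_\zeta(x)=e^{\zeta\cdot x}/M(\zeta)$ and $|M(\zeta)|\ge W(\zeta)$.

*Proof.* Let $\mathcal H$ be the set of holomorphic $h$ on $\{\|v\|_*<2\}$ with $|h|\le C_0$ and $\max_{\|v\|_*\le1}|h(v)|=1$. It is compact by Montel's theorem, and $h\mapsto\mathbb E\min_{|\omega|=1}|h(\omega V)|$ is continuous on it.

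This functional is also positive. Indeed, choose $v$ with $\|v\|_*<1$ and $h(v)\ne0$. The function $z\mapsto h(zv)$ has finitely many zeros in the closed unit disc, so $\min_{|\omega|=1}|h(\omega tv)|>0$ for some $t\in(0,1)$. This persists on a neighborhood of $tv$.

The functional therefore has a positive minimum $c_0$. By (4), the function $h(v)=M(\zeta+\delta v)/S(\zeta,\delta)$ lies in $\mathcal H$, which proves item 1.

The bound in item 2 follows from $|m/M|\le1$, and the same estimate justifies Fubini's theorem below. Both $m(\zeta,\cdot)$ and the law of $V$ are invariant under $v\mapsto\omega v$ for $|\omega|=1$. The mean value property thus gives
$$\mathbb E[m(\zeta,V)h(V)]=W(\zeta)h(0)$$
for every $h$ holomorphic near the closed unit ball. Integrating first over $Z$ in (6) cancels the denominator, so
$$\mathbb E\,k_\zeta(q+Z)=W(\zeta)^{-1}\,\mathbb E\big[m(\zeta,V)e^{(\zeta+\delta V)\cdot q}\big]=e^{\zeta\cdot q}.$$

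For item 3, use the mean value identity with $h(v)=e^{(\zeta+\delta v)\cdot x}/M(\zeta+\delta v)$, and then put $x=0$ in item 2. ∎

**Lemma 18.** The Hilbert space $\mathcal B$ embeds continuously in the bounded continuous functions. For real $\eta$ with $(\eta,\delta)$ admissible and $F\in\mathcal B$, the integral (7), truncated to $|\xi|\le R$, converges as $R\to\infty$ in the norm on the left below. The limit satisfies
$$\big\|e^{-(\|\eta\|_*+\delta)\|x\|}\,\mathcal U_\eta F\big\|_2\le C\|F\|_{\mathcal B},\qquad \mathbb E\,\mathcal U_\eta F(q+Z)=e^{\eta\cdot q}F(q).$$

*Proof.* The weight $w$ is bounded. By the submean inequality,
$$w(\xi)^2\le C\int_{\|v\|_*\le3/4}|M(i\xi+v)|^2\,dv.$$
By Plancherel's theorem, $\int|M(i\xi+v)|^2d\xi=(2\pi)^d\|e^{\operatorname{Re}v\cdot x}r\|_2^2$, which is bounded for these $v$. Thus $w\in L^2$, and $\|\hat F\|_1\le\|w\|_2\|F\|_{\mathcal B}$ proves the embedding.

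Suppose that $\hat F$ has compact support. Lemmas 16 and 17 give $W(\eta+i\xi)\ge cw(\xi)$. So (7) converges absolutely, and unbiasedness follows from Lemma 17 and Fourier inversion. Moreover, $\mathcal U_\eta F(x)=\mathbb E[e^{(\eta+\delta V)\cdot x}F_V(x)]$, where
$$\hat F_v(\xi)=\frac{m(\eta+i\xi,v)}{M(\eta+i\xi+\delta v)}\cdot\frac{\hat F(\xi)}{W(\eta+i\xi)}.$$
Since $|\hat F_v|\le C|\hat F|/w$, Plancherel's theorem and Minkowski's inequality give the norm bound.

Such $F$ are dense in $\mathcal B$. For $\tau<1$, Cauchy–Schwarz gives $\mathbb E|g(q+Z)|\le C_q\|e^{-\tau\|x\|}g\|_2$. Both assertions therefore pass to the limit. ∎

### A.3 Proof of Theorem 7

We record two facts. For a Schwartz function $\chi$, the convolution theorem and Minkowski's inequality give
$$\|\chi F\|_{\mathcal B}\le(2\pi)^{-d}\|F\|_{\mathcal B}\int|\hat\chi(\xi')|\sup_\xi\frac{w(\xi-\xi')}{w(\xi)}\,d\xi'.\tag{10}$$
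By Lemma 16(3), it follows that $\|\varphi_aF\|_{\mathcal B}\le C\|F\|_{\mathcal B}$ uniformly in $a$. Also, completing the square gives
$$e^{\eta\cdot x}\varphi_a(x)=e^{\eta\cdot a+|\eta|^2/2}\varphi_{a+\eta}(x).\tag{11}$$
In each step below, $\tau$ is the rate supplied by Definition 6, and $\tau_1,\tau_2,\delta,\eta_\ell,E_\ell$ are chosen from it as in Section 3.1.

**Sufficiency in item 1.** Let $f\in\mathcal F_\theta$ and $F_\ell=e^{-\eta_\ell\cdot x}\chi_\ell f$. By (11),
$$F_\ell=\int_{E_\ell}e^{-\eta_\ell\cdot a+|\eta_\ell|^2/2}\,\varphi_{a-\eta_\ell}f\,da.$$
The integrand is measurable as a map into the separable space $\mathcal B$, because its point evaluations are continuous in $a$. Its norm is at most $Ce^{-(\tau_1-\tau)\|a\|}$, so $F_\ell\in\mathcal B$.

By Lemma 18, the estimator (8) has mean $\sum_\ell\chi_\ell(q)f(q)=f(q)$. It lies in $\mathcal G_\theta$ because $\tau_2+\delta<\theta$.

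**Necessity in item 1.** Let $g\in\mathcal G_\theta$ be unbiased for $f$. The functions $G_\ell=e^{-\eta_\ell\cdot x}g\mathbf 1_{E_\ell}$ lie in $L^2$, and
$$f(q)=\sum_\ell e^{\eta_\ell\cdot q}F_\ell(q),\qquad\text{where now}\quad F_\ell(q)=\int G_\ell(q+z)e^{\eta_\ell\cdot z}r(z)\,dz.$$
Each $F_\ell$ is continuous, being a convolution of two $L^2$ functions. Its transform is $\hat G_\ell(\xi)M(\eta_\ell+i\xi)$, and $|M(\eta_\ell+i\xi)|\le Cw(\xi)$ by Lemma 16(2). Hence $F_\ell\in\mathcal B$. Now (10) and (11) give
$$\|\varphi_af\|_{\mathcal B}\le C\sum_\ell e^{\eta_\ell\cdot a}\|\varphi_{a+\eta_\ell}F_\ell\|_{\mathcal B}\le Ce^{\tau_2\|a\|}.$$
Thus $f\in\mathcal F_\theta$.

**Item 2.** By (5), $\|\varphi_af\|_{\mathcal B}\le C\|\varphi_af\|_{H^s}$. The derivatives of $\varphi_a$ of order at most $s$ are bounded by $Ce^{-\tau\|x-a\|}\le Ce^{\tau\|a\|}e^{-\tau\|x\|}$. Leibniz's rule then bounds the Sobolev norm by $Ce^{\tau\|a\|}$.

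**Item 3.** If $M(\zeta)=0$ and $\|\operatorname{Re}\zeta\|_*<\theta$, then $\operatorname{Re}e^{\zeta\cdot x}$ is a nonzero member of $\mathcal G_\theta$ that is unbiased for zero.

Conversely, suppose there is no such zero, and let $g\in\mathcal G_\theta$ be unbiased for zero. Since $r$ is even, $g*r=0$. Lemmas 16 and 17 and (5) give $|M(\eta+i\xi)|\ge c(1+|\xi|)^{-s}$ for $\|\eta\|_*\le\tau_2$. Define
$$\psi(x)=(2\pi)^{-d}\int\frac{e^{\zeta\cdot x+\zeta\cdot\zeta/2}}{M(\zeta)}\,d\xi,\qquad\zeta=\eta+i\xi.$$
The integrand has Gaussian decay in $\xi$, so by Cauchy's theorem the integral does not depend on $\eta$ in this range. Optimizing over $\eta$ gives $|\psi(x)|\le Ce^{-\tau_2\|x\|}$, and $|\psi|*r$ obeys a bound of the same form. Taking $\eta=0$ gives $\psi*r=\varphi_0$.

Fubini's theorem now yields $g*\varphi_0=(g*r)*\psi=0$. The Gaussian location family is complete, so $g=0$ almost everywhere.

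The claims specific to $d=2$ were proved in Appendix A.1. Those for $d=1$ follow from $M(\zeta)=(1-b^2\zeta^2)^{-1}$. The remaining special cases are proved next. ∎

### A.4 Polytopes and the Cube

Let $K$ be a polytope, and triangulate its boundary using its vertices. On the cone over a simplex $u_1,\dots,u_d$ the norm is linear. The integral of $e^{\zeta\cdot x-\|x\|}$ over that cone is
$$|\det(u_1,\dots,u_d)|\prod_j(1-u_j\cdot\zeta)^{-1}.$$
Summing gives the form of $M$ in Example 8.

For $\|v\|_*\le1/2$ and each vertex $u$, we have $|1-u\cdot(i\xi+v)|\asymp1+|u\cdot\xi|$. Equivalence of norms on polynomials of bounded degree then gives (3). Some derivative of $P$ is a nonzero constant, so (5) holds with $s$ equal to the number of vertices.

For $K=[-1,1]^d$, integrating (1) one coordinate at a time gives
$$\zeta_1\cdots\zeta_d\,M(\zeta)=\frac1{2^dd!}\sum_{\sigma\in\{\pm1\}^d}\frac{\sigma_1\cdots\sigma_d}{1-\sigma\cdot\zeta}.\tag{12}$$
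The operator $\prod_{j=2}^d(\partial_1+\partial_j)$ annihilates all terms except those with $\sigma=\pm(1,\dots,1)$. With $z=\sum_j\zeta_j$, it maps (12) to
$$\frac{(1+z)^d-(1-z)^d}{2d\,(1-z^2)^d}.$$
The numerator has degree at least $d-1$. So the maximum modulus of this function on $\|\zeta-i\xi\|_*\le1/4$ is at least $c(1+|\xi|)^{-d-1}$. By Cauchy's estimates applied to the left side of (12), the same maximum is at most $C(1+|\xi|)^dw(\xi)$. Hence $s=2d+1$ suffices.

For $d=3$ and $\xi=(2,2,5)$, Equation (12) gives
$$M(i\xi)=-\frac1{480}\left(\frac9{82}-\frac5{13}+\frac12\right)<0.$$
Thus $e^{-\|x\|_\infty}$ is not positive definite on $\mathbb R^3$, a classical fact (see [20]). By restriction, it is not positive definite on $\mathbb R^d$ for any $d\ge3$. The real continuous function $M(i\xi)$ therefore takes a negative value, and since $M(0)=1$ it has a zero. ∎

The same conclusion holds for every norm that does not embed isometrically in $L^1$, because $e^{-\|x\|}$ is then not positive definite [4]. This includes $\ell_p$ for $p>2$ and $d\ge3$ [8].

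## Appendix B. Proofs for Section 4

**Proof of Corollary 11.** For the first claim, multiply $f$ by a smooth cutoff $\chi$ equal to one near $\Theta$, and apply Theorem 7 with $\theta=1/2$.

Now let $K$ be a polytope. Real members of $\mathcal B$ lie in $\mathcal F_{1/2}$ by (10), which gives sufficiency. Conversely, a finite-variance estimator lies in $\mathcal G_1$. Its mean $\bar f$ extends $f$ to $\mathbb R^d$, and $\varphi_0\bar f\in\mathcal B$ by Theorem 7.

By (3) and Taylor's formula, $w(\xi-\xi')/w(\xi)$ is bounded by a polynomial in $|\xi'|$. So (10) shows that multiplication by any $C_c^\infty$ function preserves $\mathcal B$. The function $(\chi/\varphi_0)\cdot\varphi_0\bar f$ is the required extension. ∎

**Proof of Theorem 12.** Take $\kappa$ as in Appendix A.1. Put $j=\max(s,N+2)$ and $s'=j+d+1$, so that $\int(1+|\xi|)^j|\hat F(\xi)|\,d\xi<\infty$. Using (6) with $\delta=b$, define
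$$g_b(x)=(2\pi)^{-d}\operatorname{Re}\int\hat F(\xi)\,k_{ib\xi}(x/b)\,d\xi.$$

If $\|b\xi\|_*\le\kappa$, Lemma 17(3) gives $k_{ib\xi}(x/b)=e^{i\xi\cdot x}/M(ib\xi)$. Since $\mathbb EZ=0$, this differs from $e^{i\xi\cdot x}$ by at most $Cb^2|\xi|^2$.

If $\|b\xi\|_*>\kappa$, then Lemma 16(1), Lemma 17 and (5) give
$$|k_{ib\xi}(x/b)|+1\le Ce^{\|x\|}b^{-N}(b|\xi|)^j\le Cb^2e^{\|x\|}|\xi|^j.$$

Integrating these bounds against $|\hat F|$ shows that $|g_b(x)-F(x)|\le Cb^2e^{\|x\|}$. They also justify Fubini's theorem. Since $\mathbb E\,k_{ib\xi}(q/b+Z)=e^{i\xi\cdot q}$, the mean of $g_b(q+bZ)$ is $F(q)$.

Finally, for $q\in\Theta$, Taylor's theorem gives
$$|g_b(q+bZ)-f(q)-b\nabla f(q)\cdot Z|\le Cb^2\big(|Z|^2+e^{\|Z\|/4}\big).$$
The right side has $L^2$ norm $O(b^2)$, which yields the variance formula. ∎

## Appendix C. Proofs for Section 5

Put $n=d-1\ge2$, and write points as $(u,y)\in\mathbb R\times\mathbb R^n$. We perturb the Euclidean ball near its equator so that the singularity of $r$ at the origin disappears upon integration against any polynomial in $y$. We work through hyperplane sections, whose relation to Fourier transforms of norms is familiar from [12, 20].

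### C.1 Construction of the Norm

Let $h(u,\sigma)$ be smooth on $\mathbb R\times\mathbb S^{n-1}$ and supported in $|u|\le1/2$, with $h(-u,-\sigma)=h(u,\sigma)$. Put $\rho=\sqrt{1-u^2}+h$ and
$$K=\{(u,t\sigma):|u|\le1,\ \sigma\in\mathbb S^{n-1},\ 0\le t\le\rho(u,\sigma)\}.$$
If $\|h\|_{C^2}\le\delta_0$ for a small enough $\delta_0$, the gauge of $K$ is even and smooth away from the origin, and the Hessian of its square is close to $2I$. It is then a norm satisfying the bounds in Theorem 14.

For a multi-index $\alpha\in\mathbb N^n$, define the section moment
$$A_\alpha(u)=\int_{\{y:(u,y)\in K\}}y^\alpha\,dy=\frac1{n+|\alpha|}\int_{\mathbb S^{n-1}}\sigma^\alpha\rho(u,\sigma)^{n+|\alpha|}\,d\sigma.$$
It is smooth on $(-1,1)$ and has the parity of $|\alpha|$.

For a bounded smooth function $A$ on $(-1,1)$ and an integer $j\ge0$, let
$$I_j(A,\tau)=\int_{-1}^1\frac{A(u)\,du}{(u+i\tau)^{j+1}},\qquad\Lambda_jA=\lim_{\tau\downarrow0}I_j(A,\tau).$$
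If $A$ has compact support, integration by parts gives
$$I_j(A,\tau)=-\frac1{j!}\int A^{(j+1)}(u)\log(u+i\tau)\,du.$$
In that case the limit exists and $|\Lambda_jA|\le C\|A\|_{C^{j+1}}$. A cutoff shows that the limit exists in general.

Changes of variable give two further properties. For compactly supported $A$ and $0<\lambda\le1$,
$$\Lambda_j[A(\cdot/\lambda)]=\lambda^{-j}\Lambda_jA.\tag{13}$$
If $A$ is real and $A(-u)=\pm A(u)$, then $\overline{\Lambda_jA}=\pm(-1)^{j+1}\Lambda_jA$. So $\Lambda_j$ maps the real functions of a given parity into a single real line in $\mathbb C$.

Fix an even, nonnegative $\chi\in C_c^\infty(-1/2,1/2)$ with $\chi(0)=1$.

**Lemma 19.** For each $j\ge1$ and each parity, there is a real $\psi\in C_c^\infty(-1/2,1/2)$ of that parity with $\psi(0)=0$, with $\Lambda_l\psi=0$ for $l<j$, and with $\Lambda_j\psi\ne0$.

*Proof.* Writing $u=(u+i\tau)-i\tau$ shows that $\Lambda_l(uA)=\Lambda_{l-1}A$ for $l\ge1$, and that $\Lambda_0(uA)=\int A$. Hence
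$$\Lambda_j(u^j\chi)=\Lambda_0\chi=-i\pi,\qquad\Lambda_j(u^{j+1}\chi)=\int\chi>0.$$
Let $\psi_0$ be whichever of these two functions has the required parity. Put $TA(u)=A(2u)$, so that $\Lambda_lT=2^l\Lambda_l$ by (13). Then $\psi=\prod_{l=0}^{j-1}(T-2^l)\psi_0$ has the stated values of $\Lambda_l$. The factor $T-1$ makes it vanish at $0$. ∎

**Lemma 20.** There is an $h$ as above, with $\|h\|_{C^2}\le\delta_0$, such that
$$\Lambda_jA_\alpha=0\quad\text{whenever }j\ge d+|\alpha|.\tag{14}$$

*Proof.* Choose an even smooth function $\beta$ on $\mathbb S^{n-1}$ that takes infinitely many distinct constant values on open caps. A sum of disjoint flat-topped bumps with rapidly decreasing heights will do. Scale it so that $h_{d-1}=\chi(u)\beta(\sigma)$ has $C^2$ norm at most $\delta_0/2$. Put $\rho_0=1+\beta$ and $Y(\sigma)=\rho_0(\sigma)\sigma$.

No nonzero polynomial vanishes on the image of $Y$. Such a polynomial would vanish on open pieces of infinitely many concentric spheres. Since $n\ge2$, the spheres are connected, so by analyticity it would vanish on each of them. It would then have infinitely many zeros on every line through the origin.

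We construct $h_j$ for $j\ge d$ by induction, keeping $h_j(0,\cdot)=\beta$ and enforcing (14) for all indices up to $j$. Suppose $h_{j-1}$ is given, with moments $A_\alpha$, and let $J=\{\alpha:|\alpha|\le j-d\}$.

For $c\in\mathbb R^J$ and $\alpha\in J$, let $\Phi_\alpha(u,c)$ be the change in $A_\alpha(u)$ when $\sum_{\alpha'\in J}c_{\alpha'}Y^{\alpha'}$ is added to $\rho(u,\cdot)$. Then
$$\frac{\partial\Phi_\alpha}{\partial c_{\alpha'}}(0,0)=\int_{\mathbb S^{n-1}}Y^\alpha Y^{\alpha'}\rho_0^{\,n-1}\,d\sigma.$$
This is the Gram matrix of linearly independent functions, so it is invertible. The implicit function theorem gives a smooth $c(u,a)$ near $(0,0)$ with $\Phi(u,c(u,a))=a$ and $c(u,0)=0$.

Let $\Pi$ multiply coordinate $\alpha$ by $(-1)^{|\alpha|}$. The substitution $\sigma\mapsto-\sigma$ gives $\Phi(-u,\Pi c)=\Pi\Phi(u,c)$. By local uniqueness, $c(-u,\Pi a)=\Pi c(u,a)$.

For each $\alpha\in J$, take the function of Lemma 19 with the parity of $|\alpha|$. Its image under $\Lambda_j$ spans the real line containing $\Lambda_jA_\alpha$. So some real multiple $\psi_\alpha$ satisfies $\Lambda_j\psi_\alpha=-\Lambda_jA_\alpha$. For small $\lambda>0$, set
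$$a_\alpha(u)=\lambda^j\psi_\alpha(u/\lambda),\qquad h_j=h_{j-1}+\sum_{\alpha\in J}c_\alpha(u,a(u))\,Y^\alpha,$$
where the added term is zero for $|u|\ge\lambda/2$. This term is smooth, has the required symmetry, and vanishes at $u=0$.

For $\alpha\in J$, the new moments are exactly $A_\alpha+a_\alpha$. By (13), $\Lambda_la_\alpha=0$ for $l<j$, and $\Lambda_ja_\alpha=-\Lambda_jA_\alpha$. All instances of (14) with index at most $j$ involve only $\alpha\in J$, so they all now hold.

As $\lambda\to0$, we have $a\to0$ in $C^{j-1}$. Since $c(u,0)=0$, also $h_j-h_{j-1}\to0$ in $C^{j-1}$. Choose $\lambda$ so that this norm is at most $2^{-j}\delta_0$.

The sequence $h_j$ then converges in every $C^m$. Because $j-1\ge2$ at every step, the limit has $C^2$ norm at most $\delta_0$. Each $A_\alpha$ changes only on $|u|\le1/2$ and converges there in every $C^m$, so (14) passes to the limit. ∎

### C.2 Proof of Theorem 14

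Use the norm from Lemma 20. We first show that each function $R_\alpha(u)=\int y^\alpha r(u,y)\,dy$ is smooth. Let $j=d+|\alpha|$. From $Z=\Gamma U$ we obtain, for $\lambda>0$,
$$\int e^{i\lambda u}R_\alpha(u)\,du=C\int_{-1}^1\frac{A_\alpha(u)\,du}{(1-i\lambda u)^{j+1}}=C(-i\lambda)^{-j-1}I_j(A_\alpha,1/\lambda).$$
We have $\partial_\tau I_l=-i(l+1)I_{l+1}$. By (14), $I_j(A_\alpha,\tau)$ and all its derivatives tend to zero as $\tau\downarrow0$, so it is $O(\tau^m)$ for every $m$. Negative $\lambda$ are handled by conjugation. The continuous function $R_\alpha$ thus has a rapidly decreasing Fourier transform, and it is $C^\infty$.

Next let $\mu\in C_c^\infty(\mathbb R^n)$ have integral one, and put $r_\mu(u,y)=\int\mu(y-y')r(u,y')\,dy'$. We claim that $r_\mu$ is smooth in $u$, and that for every $m$ there is a $C_m(\mu)\ge1$ with
$$|\partial_u^mr_\mu(u,y)|\le C_m(\mu)\,r(u,y).\tag{15}$$

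When $(u,y)$ lies outside a large ball, the integral involves only points with $|(u,y')|\ge1$ and $|y-y'|$ bounded. The derivatives of the norm of each positive order are bounded there, by homogeneity. So $|\partial_u^mr(u,y')|\le Cr(u,y')\le Cr(u,y)$, which gives (15).

On a bounded set it suffices to show that the derivative exists and is bounded. Taylor's theorem gives
$$\mu(y-y')=\sum_{|\alpha|<m}\frac{\partial^\alpha\mu(y)}{\alpha!}(-y')^\alpha+E(y,y'),\qquad|E(y,y')|\le C|y'|^m.$$
The polynomial part contributes a combination of the smooth functions $R_\alpha(u)$ with bounded coefficients. For $y'\ne0$ and $l\le m$, homogeneity gives
$$|\partial_u^lr(u,y')|\le C(1+|y'|^{-m})e^{-c|y'|}.$$
The remainder term can therefore be differentiated $m$ times under the integral, with a uniform bound. This proves (15).

Now suppose that $g$ is unbiased for $F(q_1)$ near the origin. In particular $\int|g|r<\infty$. Take $\mu$ supported close enough to $0$, and average the unbiasedness identity over $(q_2,\dots,q_d)$ against $\mu$. For small $|t|$ this gives
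$$F(t)=\iint g(u,y)\,r_\mu(u-t,y)\,du\,dy.$$
By (15) and dominated convergence, $F$ is $C^\infty$ near $0$, which is item 1. Moreover,
$$|F^{(m)}(0)|\le C_m(\mu)\int|g|r\quad\text{for all }m.\tag{16}$$

For item 2, fix $\mu_1,\mu_2,\dots$ with supports shrinking to $0$. By Borel's lemma there is a smooth $F$ with $F^{(m)}(0)=m\max_{l\le m}C_m(\mu_l)$ for all $m\ge1$. For every $\mu_l$ and every integrable estimator $g$, this violates (16) once $m$ is large. Multiplying $F(q_1)$ by a cutoff equal to one near the origin gives the required $f$. ∎
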